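# When Almost Nobody Learns: Global Learning Traps in Allocation Problems with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker repeatedly divides a budget among $n$ activities, exactly one of which is effective, and observes only success or failure. The probability of success is an increasing function of the effective activity's share. This function is bounded away from 0 and 1, and its relative curvature is bounded away from zero. We show that for every such function and every discount factor below one there is a constant $C$, independent of $n$ and of the prior, such that an optimizer learns the truth with probability at most $C$ times the largest prior probability. An infinite history adds no more than this amount to the probability that her best list of $r$ candidates contains the truth. If signals are weak enough, or enough of the leading candidates are tied, she never changes her ranking of the candidates, and we find the exact law of her limit belief. The same law holds in the symmetric example of Loertscher and McLennan (2020), for any discount factor below one and sufficiently weak signals. For fixed $n$, the failure of learning in the allocation problem survives all sufficiently small $C^2$ perturbations, symmetric or not.

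Keywords: Bayesian learning, learning traps, optimal experimentation, dynamic programming.

Journal of Economic Literature Classification Numbers C61, D83.

## 1 Introduction

This paper asks how likely it is that an optimizing Bayesian fails to learn when there are many things that might be true. Loertscher and McLennan (2020), henceforth LM, showed that failure is possible with any finite number of parameters. In their examples beliefs can converge to a *learning trap*, which is a nondegenerate belief whose optimal action reveals nothing. Their result is local in two respects: the prior is near the trap, and the discount factor is near zero. It does not say whether being trapped is a rare accident or the usual outcome.

We show that in a basic class of problems it is the usual outcome, however patient the decision maker is, provided that her prior is sufficiently diffuse. There are three contributions. The first is a bound on how much she learns that does not depend on the number of parameters. The second, under further conditions, is the exact distribution of her limit belief. The third is that the failure of learning is robust to small perturbations of the problem.

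### 1.1 The Dynamic Programming Results

LM pass from myopic to forward looking behavior by proving that the optimal policy is smooth, and this is what confines them to small discount factors. We never differentiate the value function or the policy. Instead we follow the continuation payoff conditional on each parameter. When the reward is the observed success, an optimal action maximizes the current reward for a set of *tilted* weights, and the tilts are differences of these conditional payoffs.

The central estimate concerns two parameters of nearly equal probability. If neither receives much weight in the action, they are treated nearly alike. The next observation then says little about which of them is true, so their conditional payoffs and their tilts are nearly equal, which is why they were treated alike. We close this circle with a contraction argument. Its only error term is the discounted probability that one of the two parameters later becomes prominent.

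This error bounds the rate at which parameters overtake one another. Conversely, apart from a few initial leaders, parameters become prominent by overtaking others. Combining the two inequalities gives a bound that is uniform in time and in the number of parameters.

### 1.2 The Learning Model

A firm divides its advertising among $n$ channels. One channel works, and the firm sees only whether it makes a sale. If that channel receives the share $x$, a sale occurs with probability $f(x)$. We assume that $f$ is increasing, that its values are bounded away from 0 and 1, and that $-xf''(x)/f'(x)$ is bounded away from zero. An example is $f(x)=\frac14+\frac12\sqrt x$.

Order the prior so that $\omega_1\ge\dots\ge\omega_n$. Theorem 1 gives a number $N$, depending only on $f$ and the discount factor $\delta<1$, such that the ex ante probability of learning the truth is at most $3N\omega_1$. For priors with entries of order $1/n$ this is $O(1/n)$. Moreover, suppose the firm must name $r$ channels and hopes to include the right one. Waiting for the entire infinite history improves its chances by at most $2N(\omega_1-\omega_N)$. Signals need not be weak, and $\delta$ need not be small.

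The obstacle is not a lack of identification. If the prior probabilities are distinct, a firm that simply repeated its myopically optimal allocation would learn the truth almost surely. So would an optimizing firm with $\delta>0$ if $f$ were affine. It is continual reoptimization under diminishing returns that stops learning.

Theorem 2 applies when $f(1)-f(0)$ is small enough relative to $(1-\delta)^2$, or when $\omega_1=\omega_N$. The ranking of the channels then never changes, and
$$\mathbb P\big(\text{the limit belief is uniform on }\{1,\dots,k\}\big)=k(\omega_k-\omega_{k+1}).$$
The same formula holds, with sufficiently weak signals, in a general class of symmetric concave problems that includes LM's symmetric example. In these weak signal cases, a decision maker whose prior is drawn uniformly from the simplex learns the truth with probability exactly $1/n$.

Theorem 3 allows arbitrary small asymmetries and spillovers in the allocation problem. How small they must be may depend on $n$.

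### 1.3 Related Literature

Incomplete learning by an optimizer goes back to Rothschild (1974). Easley and Kiefer (1988) and Aghion et al. (1991) describe the possible limit beliefs, and Lemma 2.2 below is a standard result of that kind.

For two parameters, McLennan (1984) found a critical belief that the posterior cannot cross, after which the martingale property gives the probabilities of the limits; see also Harrison et al. (2012). Theorem 2 uses that idea with a barrier for each pair of parameters. For their symmetric example it also answers two questions left open by LM, namely whether traps occur at every discount factor when learning is slow, and whether beliefs can be trapped on the boundary of the simplex. The last step in our Appendix is a form of the stochastic stability argument of LM and of Smith and Sørensen (2000).

The closest recent work is Kaji et al. (2026a,b). In a Gaussian regression with unknown intercept and slope, and under regularity conditions, they show that optimal behavior almost surely leads to an incorrect slope for every discount factor below one. They too avoid assuming that the optimal policy is smooth. Their conclusion is that a point of a continuum is not identified exactly. Here the parameter space is finite, its size is arbitrary, and the conclusion is that the best guess is scarcely better at the end than at the beginning.

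Aghion et al. (1991) and Fudenberg and He (2026) give conditions under which losses vanish when the problem is fixed and $\delta\to1$. We take the limits in the other order.

Vectors of conditional payoffs are a standard tool for partially observed control (Smallwood and Sondik (1973)). The decomposition of a distribution into uniform distributions on its upper level sets underlies slice sampling (Neal (2003)) and the layered entropy of Li (2025), where inequalities like the one in Corollary 4.1(c) are studied. What is new here is that optimal learning generates this decomposition.

### 1.4 Organization of the Remainder

Section 2 develops the dynamic programming estimates. Section 3 applies them to the allocation problem. Section 4 derives the law of the limit belief, and Section 5 treats perturbations, with the local analysis deferred to Appendix A. Section 6 concludes.

## 2 Dynamic Programming without Smoothness

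### 2.1 Notation and Conventions

A parameter $\tilde\theta\in\Theta=\{1,\dots,n\}$ is drawn from a prior $\omega\in\Delta(\Theta)$. In each period the decision maker chooses an action from a compact metric space $A$ and observes an outcome $y\in\{0,1\}$, which is also her reward. If $\tilde\theta=i$ and the action is $a$, the probability that $y=1$ is $q_i(a)$. Each $q_i:A\to[b,1-b]$ is continuous, and $0<b<\frac12$. The discount factor is $\delta\in[0,1)$. Throughout,
$$H=\frac1{1-\delta},\qquad \kappa=\frac{b^2}{400H^2}.$$

A *history* $h$ is a finite sequence of outcomes, $|h|$ is its length, and $hy$ is $h$ followed by $y$. A *strategy* $\sigma$ assigns an action to each history. It is *optimal* if, after every history, its continuation maximizes expected discounted reward given the posterior. Optimal strategies exist. An optimal randomized strategy is a mixture of optimal pure ones, so nothing is lost by ignoring randomization.

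Given $\sigma$, let $\mathbb P_i$ and $\mathbb E_i$ denote probability and expectation conditional on $\tilde\theta=i$. The *weight* of $i$ at $h$ is $w_i(h)=\omega_i\mathbb P_i(h)$, so
$$w_i(h1)=w_i(h)\,q_i(\sigma(h)),\qquad w_i(h0)=w_i(h)\big(1-q_i(\sigma(h))\big).\tag{2.1}$$
The posterior $\tilde\omega_t$ is the normalized vector of weights. It is a martingale, with limit $\tilde\omega_\infty$. Learning is *complete* if $\tilde\omega_\infty$ is a point mass.

For $J\subset\Theta$ let $u_J$ be the uniform distribution on $J$. For a nonnegative vector $z$ let $z_{(1)}\ge z_{(2)}\ge\cdots$ be its entries in decreasing order, followed by zeros, and let
$$M_r(z)=z_{(1)}+\dots+z_{(r)}.$$
Thus $M_r(\tilde\omega_t)$ is the posterior probability that the best list of $r$ candidates contains $\tilde\theta$. The function $M_r$ is convex and homogeneous of degree one.

### 2.2 Tilted Weights

Fix a set $B$ of parameters with positive prior probability. Except in Remark 3.1 it will be the support of $\omega$. Fix $q^0\ge b$ such that $q_i\ge q^0$ for all $i\in B$. Let $s_i(h)=q_i(\sigma(h))-q^0$, and let $V_i(h)$ be the expected discounted sum of $s_i$ from $h$ onward, conditional on $\tilde\theta=i$. For $i\in B$ we have $0\le V_i\le H$. The *tilt* of $i$ is
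$$T_i(h)=1+\delta\big(V_i(h1)-V_i(h0)\big).$$
It satisfies $|T_i|\le1+\delta H=H$, and it may be negative. For any number $p$, the recursion for $V_i$ can be written as
$$V_i(h)=p-q^0+\big(q_i(\sigma(h))-p\big)T_i(h)+\delta\big(pV_i(h1)+(1-p)V_i(h0)\big).\tag{2.2}$$

**Lemma 2.1.** *If $\sigma$ is optimal, then $\sigma(h)$ maximizes $\sum_i w_i(h)T_i(h)q_i(a)$ over $a\in A$.*

*Proof.* Replace $\sigma(h)$ by $a$ and keep the actions assigned to all other histories. The payoff from $h$ onward, conditional on $i$, changes by $T_i(h)\big(q_i(a)-q_i(\sigma(h))\big)$. □

**Lemma 2.2.** *If $\sigma$ is optimal, then almost surely every limit point $a$ of the sequence of actions has two properties: $q_i(a)$ is the same for all $i$ in the support of $\tilde\omega_\infty$, and repeating $a$ forever is optimal at $\tilde\omega_\infty$. In particular $a$ is myopically optimal there.*

*Proof.* Let $\tilde a_t$ be the action and $\tilde p_t$ the predicted probability of success. Bayes' rule gives $|\tilde\omega_{t+1,i}-\tilde\omega_{t,i}|\ge\tilde\omega_{t,i}|q_i(\tilde a_t)-\tilde p_t|$, so convergence of beliefs gives the first property. The value function is continuous, so $a$ attains the maximum in the Bellman equation at $\tilde\omega_\infty$. Since $a$ leaves that belief unchanged, the value there is $H$ times the expected reward of $a$. Any other action could also be repeated, so none has a larger expected reward. □

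### 2.3 Comparing Two Parameters

A *screening* is a family of sets $B(h)\subset B$ with $B(hy)\subset B(h)$ for all $h$ and $y$. Its purpose is to delete parameters once they become prominent.

**Definition 2.1.** *A screening is* quiet *if, for all $h$ and all $i,j\in B(h)$, the following hold at $h$:*

*(Q1) $s_i\le\kappa$.*

*(Q2) If $T_i,T_j\ge\frac12$, then $\min\{w_i,w_j\}\,|s_i-s_j|\le\kappa\,|w_iT_i-w_jT_j|$.*

Let $\tau_i\le\infty$ be the date at which $i$ is deleted, and let $\eta=(1+\delta)/2$. Define
$$\rho_i(h)=w_i(h)\,\mathbb E_i\big(\eta^{\max\{\tau_i-|h|,0\}}\,\big|\,h\big),\qquad \Pi=\sum_{i\in B}\omega_i\,\mathbb P_i(\tau_i<\infty).$$
Thus $\Pi$ is the probability that the true parameter is ever deleted. If $i\notin B(h)$, then $\rho_i(h)=w_i(h)$. If $i\in B(h)$, then $\rho_i(h0)+\rho_i(h1)=\rho_i(h)/\eta$. Summing a geometric series gives
$$\sum_h\sum_{i\in B(h)}\rho_i(h)=\sum_{i\in B}\omega_i\,\mathbb E_i\sum_{t<\tau_i}\eta^{\tau_i-t}\le2H\,\Pi.\tag{2.3}$$

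**Proposition 2.1.** *Suppose the screening is quiet, and let $i,j\in B$.*

*(a) At every history, $|w_iV_i-w_jV_j|\le H\big(|w_i-w_j|+\rho_i+\rho_j\big)$.*

*(b) If $i,j\in B(h)$ and $w_i(h)\ge w_j(h)$, then for both $y$,*
$$w_i(hy)-w_j(hy)\ge\frac b2\big(w_i(h)-w_j(h)\big)-\frac{\rho_i(h)+\rho_j(h)}{40H}.$$

*Proof.* Define functions of the history by
$$d=|w_i-w_j|,\qquad m=\min\{w_i,w_j\},\qquad I=m\,|s_i-s_j|,$$
$$D=|w_iV_i-w_jV_j|,\qquad\rho=\rho_i+\rho_j.$$
A superscript $+$ denotes the sum over the two successors, so that $d^+(h)=d(h0)+d(h1)$.

Consider an $h$ with $i,j\in B(h)$, and suppose that $w_i\ge w_j$ there. From (2.1), (Q1), and the identity $w_iV_i=w_is_i+\delta(w_iV_i)^+$ we obtain
$$d^+\le d+2I,\qquad D\le\kappa d+I+\delta D^+.\tag{2.4}$$
We claim that, in addition,
$$I\le\frac\kappa b\big(2Hd+8H\rho+D^++2HI\big).\tag{2.5}$$

First suppose that $T_i,T_j\ge\frac12$. At each successor we have $w_j|V_i-V_j|\le D+Hd$, and $w_j(hy)\ge bm(h)$. Therefore
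$$|w_iT_i-w_jT_j|\le Hd+m|T_i-T_j|\le Hd+(D^++Hd^+)/b.$$
Now (Q2) and (2.4) give (2.5).

Next suppose that $T_l<\frac12$ for some $l\in\{i,j\}$, so that $V_l(h0)>\frac12$. We have $s_l\le\kappa$ before $\tau_l$, $s_l\le1$ afterwards, and $\delta\le\eta$, so $V_l\le H\kappa+H\rho_l/w_l$ at every history. Since $H\kappa\le\frac14$, it follows that $\rho_l(h0)\ge bm(h)/(4H)$, and thus $\rho\ge bm/(8H)$ at $h$. Hence $I\le\kappa m\le8\kappa H\rho/b$, and (2.5) holds again.

Let $\beta\in[0,H]$ be the least number such that, at all histories,
$$D\le G:=H(d+\rho)+\beta(w_i+w_j).$$
At a history with $i,j\in B(h)$, (2.4) gives $D^+\le G/\eta+2HI$. Substitute this into (2.5), and use $\eta\ge\frac12$ and $4H\kappa/b\le\frac12$. The result is
$$I\le\frac{20\kappa}{b}\,G=\frac{b}{20H^2}\,G.\tag{2.6}$$
Since $1+2\delta H\le2H$ and $\delta/\eta\le1-\frac1{2H}$, the second inequality in (2.4) now gives
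$$D\le\Big(\kappa+\frac b{10H}+1-\frac1{2H}\Big)G\le\Big(1-\frac1{4H}\Big)G.$$
At any other history one of the two parameters has been deleted, so $D\le H\max\{w_i,w_j\}\le H(d+\rho)$. Thus $\beta\le(1-\frac1{4H})\beta$, so $\beta=0$, which is (a).

For (b), equation (2.1) gives $w_i(hy)-w_j(hy)\ge bd-I$, and (2.6) with $\beta=0$ gives $I\le b(d+\rho)/(20H)$. □

### 2.4 Lists of Candidates

Let $w^*(h)=(w_i(h))_{i\in B(h)}$ and $w^*(h,y)=(w_i(hy))_{i\in B(h)}$. The second vector contains the updated weights before any new deletions. The gain from revising a list of length $r$ is
$$c_r(h)=M_r(w^*(h,0))+M_r(w^*(h,1))-M_r(w^*(h))\ge0.$$

**Proposition 2.2.** *If the screening is quiet, then $\sum_hc_r(h)\le\Pi/10$ for every $r$. Moreover, for all $t\le\infty$,*
$$\mathbb E\,M_r(\tilde\omega_t|_B)\le M_r(\omega|_B)+\tfrac{11}{10}\Pi.$$

*Proof.* Choose best lists for $w^*(h)$ and for $w^*(h,y)$. Match each parameter $j$ that enters the list with a distinct parameter $i$ that leaves it. Then $w_i(h)\ge w_j(h)$, so by Proposition 2.1(b) the exchange gains at most $(\rho_i(h)+\rho_j(h))/(40H)$. Summing over the disjoint pairs and over $y$ gives $c_r(h)\le\sum_{i\in B(h)}\rho_i(h)/(20H)$. The first claim follows from (2.3).

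Deletion does not increase $M_r$, so $\sum_{|h|=t}M_r(w^*(h))\le M_r(\omega|_B)+\Pi/10$. The weights of deleted parameters, summed over histories of length $t$, total at most $\Pi$. By homogeneity $\mathbb E\,M_r(\tilde\omega_t|_B)=\sum_{|h|=t}M_r(w(h)|_B)$. This gives the second claim for finite $t$, and bounded convergence gives it for $t=\infty$. □

## 3 The Allocation Model

A *technology* is a continuous function $f:[0,1]\to[b,1-b]$ that is $C^2$ on $(0,1]$ and satisfies, for some $\gamma\in(0,1)$,
$$f'(x)>0\quad\text{and}\quad-xf''(x)\ge\gamma f'(x)\qquad(0<x\le1).\tag{3.1}$$
In the *allocation problem* $A=\Delta(\Theta)$ and $q_i(a)=f(a_i)$. We take $q^0=f(0)$ and write $\varphi=f-f(0)$. Choose $\bar a\in(0,1)$ with $\varphi(\bar a)\le\gamma\kappa/2$, and set
$$R=\big\lceil2(8H)^{1/\gamma}/\bar a\big\rceil,\qquad N=2R,\qquad\Gamma(\omega)=\omega_{(1)}-\omega_{(N)}.$$
Note that $N$ does not depend on $n$ or on the prior.

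**Theorem 1.** *Fix a technology and $\delta\in[0,1)$. For every $n$, every prior $\omega$, and every optimal strategy in the allocation problem:*

*(a) For all $r$ and all $t\le\infty$,*
$$0\le\mathbb E\,M_r(\tilde\omega_t)-M_r(\omega)\le2N\,\Gamma(\omega).$$

*(b) Almost surely beliefs and actions both converge to the uniform distribution on a random set. Its size $\tilde K$ satisfies*
$$\mathbb E(1/\tilde K)\le3N\omega_{(1)},\qquad\mathbb P(\tilde K<N)\le5N^2\,\Gamma(\omega).$$

*In particular, the probability of complete learning is at most $3N\omega_{(1)}$.*

The long run probability of success is $f(1/\tilde K)$. As $\omega_{(1)}\to0$ its expectation tends to $f(0)$, while an informed decision maker obtains $f(1)$.

We use the following screening. At $h$, begin with the set retained at the previous history, or with $B$ if $h$ is empty. As long as the largest weight in the current set is more than four times the $(R+1)^{\text{st}}$ largest, delete a parameter of largest weight. What remains is $B(h)$. Let
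$$\Phi(z)=2M_R(z)-M_{2R}(z)=\sum_{l=1}^R\big(z_{(l)}-z_{(R+l)}\big).$$
Then $\Phi\ge0$ and $\Phi(\omega)\le R\,\Gamma(\omega)$.

Three supporting results are needed. Their proofs follow the main argument.

**Lemma 3.1.** *Suppose that $z\in\mathbb R^n$, $a$ maximizes $\sum_lz_lf(a_l)$ over $A$, and $z_j>0$. If $z_i\le0$, then $a_i=0$. If $0<z_i\le z_j$, then*
$$(z_i/z_j)^{1/\gamma}a_j\le a_i\le a_j,$$
*and $a_i=a_j>0$ only if $z_i=z_j$.*

**Lemma 3.2.** *If $\sigma$ is optimal, any screening with $s_i(h)\le\gamma\kappa/2$ for all $h$ and $i\in B(h)$ is quiet. The screening above has this property.*

**Lemma 3.3.** *If $\sigma$ is optimal, the screening above has $\Pi\le\frac{10}3\Phi(\omega)$.*

*Proof of Theorem 1.* The lower bound in (a) is Jensen's inequality. By Lemmas 3.2 and 3.3 and Proposition 2.2,
$$\mathbb E\,M_r(\tilde\omega_t)-M_r(\omega)\le4\Phi(\omega)\le2N\,\Gamma(\omega).\tag{3.2}$$

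Let $J$ be the support of $\tilde\omega_\infty$, and let $a$ be a limit point of the actions. By Lemma 2.2, $a$ is myopically optimal at $\tilde\omega_\infty$ and gives equal shares to the elements of $J$. Lemma 3.1 then implies that $a=u_J$ and $\tilde\omega_\infty=u_J$. Since $M_1(u_J)=1/|J|$, part (a) gives $\mathbb E(1/\tilde K)\le(1+2N)\omega_{(1)}$.

If $|J|<N$, then $\Phi(u_J)\ge1/N$. Apply (3.2) to $M_R$ and Jensen's inequality to $M_{2R}$. This gives $\mathbb E\,\Phi(\tilde\omega_\infty)\le9\Phi(\omega)$, so $\mathbb P(\tilde K<N)\le9NR\,\Gamma(\omega)\le5N^2\Gamma(\omega)$. □

*Proof of Lemma 3.1.* The pair $(a_i,a_j)$ maximizes $z_if(a_i)+z_jf(a_j)$ given its sum, which yields the first claim. For the second we may assume that the sum is positive. By (3.1), $x^\gamma f'(x)$ is nonincreasing, so $f'(x)\to\infty$ as $x\to0$. Both shares are therefore positive, and $z_if'(a_i)=z_jf'(a_j)$. Thus $a_i\le a_j$, with equality only if $z_i=z_j$, and $(a_j/a_i)^\gamma\le f'(a_i)/f'(a_j)=z_j/z_i$. □

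*Proof of Lemma 3.2.* Fix $h$, and let $a=\sigma(h)$ and $z_l=w_l(h)T_l(h)$. By Lemma 2.1 we may apply Lemma 3.1 to $a$ and $z$.

For the first claim, (Q1) is immediate. For (Q2) suppose that $T_i,T_j\ge\frac12$ and $z_i\le z_j$. Concavity gives $\varphi(ta_j)\ge t\varphi(a_j)$ for $t\in[0,1]$, so
$$0\le s_j-s_i\le s_j\big(1-(z_i/z_j)^{1/\gamma}\big)\le\frac\kappa2\cdot\frac{z_j-z_i}{z_j}.$$
Since $\min\{w_i,w_j\}\le2z_j$, (Q2) follows.

For the second claim we begin by showing that at most $1/\bar a$ elements of $B$ have $T_l(h)<\frac12$. Run $\sigma$ from $h0$ with artificial outcomes that are independent successes with probability $f(0)$. Let $x_l$ be $1-\delta$ times the expected discounted sum of the shares given to $l$, so that $\sum_lx_l\le1$. Iterate (2.2) with $p=f(0)$, use $T_l\le H$, and apply Jensen's inequality. This gives $V_l(h0)\le H^2\varphi(x_l)$. If $T_l(h)<\frac12$, then $V_l(h0)>\frac12>H^2\varphi(\bar a)$, so $x_l>\bar a$. This proves the count.

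Now let $i\in B(h)$. By construction at least $R+1$ elements $l$ of $B(h)$ have $w_l\ge w_i/4$. At least $R-1/\bar a\ge(8H)^{1/\gamma}/\bar a$ of them have $T_l\ge\frac12$, and hence $z_l\ge w_i/8$. Since $z_i\le Hw_i$, Lemma 3.1 gives $a_l\ge(8H)^{-1/\gamma}a_i$ for each of these. The shares sum to at most one, so $a_i\le\bar a$, and $s_i\le\gamma\kappa/2$. □

*Proof of Lemma 3.3.* Deleting the largest entry of a vector $z$ changes $\Phi$ by $-z_{(1)}+2z_{(R+1)}-z_{(2R+1)}$. Each deletion made by the screening therefore lowers $\Phi$ by at least half of the deleted weight. Since $c_{2R}\ge0$, updating satisfies
$$\Phi(w^*(h,0))+\Phi(w^*(h,1))\le\Phi(w^*(h))+2c_R(h).$$
The total weight deleted through date $t$ is $\Pi_t=\sum_{i\in B}\omega_i\mathbb P_i(\tau_i\le t)$. Summing over histories and applying Proposition 2.2,
$$0\le\sum_{|h|=t}\Phi(w^*(h))\le\Phi(\omega)+\Pi/5-\Pi_t/2.$$
Now let $t\to\infty$. □

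**Remark 3.1.** The activities need not be alike. Suppose that $\Theta$ is partitioned into classes, and that $q_i(a)=f_B(a_i/k_i)$ for $i$ in class $B$. Here each $f_B$ is a technology with the same $b$, and the unit costs satisfy $1\le k_i\le\bar k$. The proofs in Sections 2.3 and 2.4 use the weights only through (2.1), which the numbers $w_i/k_i$ also obey. Lemmas 3.1–3.3 use only transfers of budget within a class, and the fact that shares sum to at most one. They therefore apply to each class with $w_i/k_i$ and $a_i/k_i$ in place of $w_i$ and $a_i$. Adding over classes, the probability of complete learning is at most $3\bar k\sum_BN_B\max_{i\in B}\omega_i$, where $N_B$ is the constant for $f_B$.

The next result shows that diminishing returns cannot be dropped, and that $N$ must grow with $H$.

**Proposition 3.1.** *Let $n\ge2$, $A=\Delta(\Theta)$, and $q_i(a)=f(a_i)$. Optimal learning is almost surely complete if either:*

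*(a) $f$ is affine and strictly increasing, and $\delta>0$; or*

*(b) $f$ is a technology and $H\ge C_f\,n\ln n$, where $C_f$ depends only on $f$.*

*Proof.* Suppose the support $J$ of $\tilde\omega_\infty$ has at least two elements, and let $i$ be a most probable one. By Lemma 2.2 it suffices to improve on repeating a myopically optimal action.

In case (a), giving the whole budget to $i$ is myopically optimal. After enough consecutive failures another parameter is more probable, and switching to it is a strict improvement.

In case (b), $\tilde\omega_\infty=u_J$. Let $g=f(1)-f(\frac12)$. By Hoeffding's inequality, giving the whole budget to $i$ for $t=O(\ln n)$ periods tests whether $\tilde\theta=i$ with both error probabilities at most $g/(4n)$. Continue with $i$ forever if it is accepted, and otherwise return to $u_J$. Compared with repeating $u_J$ this gains at least $-t+\delta^tHg/(2n)\ge-t+(H-t)g/(2n)$, which is positive when $C_f$ is large enough. □

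## 4 The Law of the Limit Belief

When no parameter is ever deleted, the error terms vanish and we obtain an exact solution. This also happens outside the allocation model.

In a *symmetric problem* $A$ is a compact convex subset of a Euclidean space and $q_i=\frac12+\alpha g_i$, where $0<\alpha\le\frac14$. We take $b=\frac14$. The functions $g_i:A\to[-1,1]$ satisfy:

(S1) Each $g_i$ is $L$-Lipschitz, and $g_i(a)+\frac\lambda2|a|^2$ is concave, where $L,\lambda>0$.

(S2) For all $a$, $i$, and $j$ there is an $a'$ at which the values of $g_i$ and $g_j$ are exchanged and the other values are the same as at $a$.

(S3) If $a$ is myopically optimal at a belief with $\omega_i>\omega_j>0$, then $g_i(a)\ne g_j(a)$.

The *LM example* (their Section 6, with equal off-diagonal entries $\varepsilon\in(0,1/n)$) has $A=\Delta(\Theta)$ and
$$g_i(a)=n^{-2}-(1-n\varepsilon)a_i^2-\varepsilon\sum_la_l^2.$$

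**Theorem 2.** *Let $\delta\in[0,1)$ and $\omega_1\ge\dots\ge\omega_n$, with $\omega_{n+1}=0$. Suppose the problem is one of the following:*

*(a) an allocation problem with $n\ge N$ and $\omega_1=\omega_N$;*

*(b) an allocation problem with $f(1)-f(0)\le\gamma\kappa/2$;*

*(c) a symmetric problem with $\alpha\le\frac\kappa2\min\{1,\lambda/L^2\}$;*

*(d) the LM example, for any $n$ and $\varepsilon$, with $\alpha\le\kappa/2=(1-\delta)^2/12800$.*

*Then under every optimal strategy, after every history, the posterior ranks the parameters exactly as the prior does. Almost surely $\tilde\omega_\infty=u_{\{1,\dots,\tilde K\}}$, where*
$$\mathbb P(\tilde K=k)=k(\omega_k-\omega_{k+1}),\qquad k=1,\dots,n.$$

*Proof.* We first show that the screening that deletes nothing is quiet. In case (a), Lemma 3.3 gives $\Pi=0$, so this is the screening of Section 3. Case (b) follows from the first claim of Lemma 3.2.

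In cases (c) and (d) take $q^0=\frac12-\alpha$. Then $s_i\le2\alpha\le\kappa$, which is (Q1). It follows that $V_i\le H\kappa$, so every tilt is at least $\frac12$. Fix $h$ and distinct $i,j\in B$. Let $a=\sigma(h)$, $z_l=w_lT_l$, and $m=\min\{w_i,w_j\}$, and note that $\sum_lz_l\ge m$.

In case (c), take $a'$ from (S2). Since $a$ maximizes $\sum_lz_lg_l$, strong concavity gives
$$\tfrac\lambda2\,m\,|a-a'|^2\le\sum_lz_l\big(g_l(a)-g_l(a')\big)=(z_i-z_j)\big(g_i(a)-g_j(a)\big).$$
Also $|g_i(a)-g_j(a)|=|g_i(a)-g_i(a')|\le L|a-a'|$. Together these give $m|g_i(a)-g_j(a)|\le(2L^2/\lambda)|z_i-z_j|$, and (Q2) follows.

In case (d), the first order conditions show that $a_l$ is proportional to the reciprocal of $(1-n\varepsilon)z_l+\varepsilon\sum_{l'}z_{l'}$. This formula also verifies (S3). If $z_i\ge z_j$, then
$$0\le g_i(a)-g_j(a)\le a_j^2-a_i^2\le1-a_i/a_j\le1-z_j/z_i.$$
Since $m\le2z_i$, (Q2) follows.

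In every case, then, Proposition 2.1(b) holds with $\rho_i=\rho_j=0$. Strict inequalities and ties between weights are therefore preserved. By Theorem 1(b), or by Lemma 2.2 and (S3), $\tilde\omega_\infty$ is uniform on its support, which must be of the form $\{1,\dots,\tilde K\}$. The martingale property gives
$$\omega_k-\omega_{k+1}=\mathbb E(\tilde\omega_{\infty,k}-\tilde\omega_{\infty,k+1})=\mathbb P(\tilde K=k)/k.\qquad□$$

**Corollary 4.1.** *Under the hypotheses of Theorem 2:*

*(a) Learning is complete with probability $\omega_1-\omega_2$.*

*(b) In cases (b)–(d), if the prior is drawn uniformly from $\Delta(\Theta)$, then $\tilde K$ is uniformly distributed on $\{1,\dots,n\}$.*

*(c) The mutual information between $\tilde\theta$ and the entire history is at most $\ln(1+\ln n)$.*

*Proof.* Part (a) is the case $k=1$. For (b), the ordered prior is uniformly distributed on the simplex with vertices $u_{\{1,\dots,k\}}$. The numbers $k(\omega_k-\omega_{k+1})$ are its barycentric coordinates, so each has mean $1/n$.

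For (c), $\tilde K$ determines the limit posterior, so it carries the same information about $\tilde\theta$ as the history. We have $\mathbb P(\tilde\theta=i,\tilde K=k)=\omega_k-\omega_{k+1}$ for $i\le k$. The same joint law results from drawing $U$ uniformly from $(0,\omega_{\tilde\theta})$ and counting the $l$ with $\omega_l\ge U$. It therefore suffices to bound the information in $-\ln U$.

Given $\tilde\theta$, this variable is a shifted standard exponential, with differential entropy 1. Unconditionally it is nonnegative with mean at most $1+\ln n$, so its differential entropy is at most $1+\ln(1+\ln n)$. Subtracting gives the claim. □

In case (d) the trap that LM found is $u_\Theta$, and it is reached with probability $n\omega_n$. Averaged over a uniformly drawn prior this is $1/n$, while the traps on the boundary of the simplex receive probability $(n-2)/n$.

## 5 Perturbations

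Fix a technology, $\delta$, and $n$. For a $C^2$ function $e:[0,1]^n\to\mathbb R^n$ with $C^2$ norm $\|e\|\le b/2$, *problem $e$* has $A=\Delta(\Theta)$ and
$$q_i^e(a)=f(a_i)+e_i(a).$$
No symmetry or separability is imposed on $e$. Below $|\cdot|$ is the Euclidean norm.

**Theorem 3.** *For each $\varepsilon>0$ there is an $\varepsilon'>0$, which may depend on $f$, $\delta$, and $n$, with the following property. If $\|e\|\le\varepsilon'$, then for every prior $\omega$ and every optimal strategy in problem $e$:*

*(a) With probability at least $1-5N^2\Gamma(\omega)-\varepsilon$, the limit belief is within $\varepsilon$ of $u_J$ for some $J$ with $|J|\ge N$.*

*(b) For all $r$, $\mathbb E\,M_r(\tilde\omega_\infty)\le M_r(\omega)+6N^2\Gamma(\omega)+\varepsilon$.*

Call $(e,\omega,\sigma)$ an *optimal triple* if $\sigma$ is optimal in problem $e$ with prior $\omega$. In the product topology the set of strategies is compact. For each $h$ the action, the weights, the posterior, and the numbers $V_i(h)$ are continuous functions of $(e,\omega,\sigma)$. Hence the set of optimal triples is closed. This controls any finite horizon. The infinite horizon is controlled by the following result, which is proved in Appendix A.

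**Proposition 5.1.** *Let $|J|\ge N$ and $\varepsilon>0$. If $(e,\omega,\sigma)$ is an optimal triple and $(e,\omega)$ is close enough to $(0,u_J)$, then with probability at least $1-\varepsilon$ we have $|\tilde\omega_t-u_J|\le\varepsilon$ for all $t$.*

*Proof of Theorem 3.* If the claim fails, it fails for a fixed $\varepsilon$ along a sequence of optimal triples with $e\to0$. We may assume that these converge to an optimal triple $(0,\omega,\sigma)$. Let $p_J$ be the probability that $\tilde\omega_\infty=u_J$ in the limiting problem.

Fix $J$ with $|J|\ge N$, and fix $\zeta>0$. Proposition 5.1, with $\zeta$ in place of $\varepsilon$, gives an open neighborhood of $u_J$. In the limiting problem there is a date $t$ at which the belief lies in this neighborhood with probability greater than $p_J-\zeta$. By continuity the same is true far enough along the sequence. There the limit belief is within $\zeta$ of $u_J$ with probability at least $p_J-2\zeta$.

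Theorem 1 gives $\sum_{|J|\ge N}p_J\ge1-5N^2\Gamma(\omega)$. Since $\zeta$ is arbitrary and $\Gamma$ is continuous, (a) holds far enough along the sequence. Likewise, since $M_r\le1$, the limit superior of $\mathbb E\,M_r(\tilde\omega_\infty)$ is at most
$$\sum_{|J|\ge N}p_JM_r(u_J)+5N^2\Gamma(\omega)\le M_r(\omega)+(2N+5N^2)\Gamma(\omega).$$
Thus (b) also holds eventually, which is a contradiction. □

## 6 Concluding Remarks

In allocation problems with the diminishing returns described by (3.1), a decision maker with any fixed degree of patience and a sufficiently diffuse prior is trapped with probability close to one. Her experience does almost nothing to improve her guess about which activity works.

Several questions remain. One is how much patience is needed to learn. For $f(x)=\frac14+\frac12\sqrt x$ we can take $N=O(H^6)$. With prior probabilities of order $1/n$, learning therefore fails with probability tending to one if $H=o(n^{1/6})$, and it succeeds if $H\ge C_f\,n\ln n$. The required horizon is polynomial in $n$, but we have not identified the exponent, and our constants are crude.

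A second question concerns heterogeneity. Remark 3.1 allows any fixed number of technologies, uniformly in $n$. Theorem 3 allows all small perturbations, but not uniformly in $n$. We do not know whether a bound like that of Theorem 1 holds when every activity has its own technology, drawn from a fixed compact family.

Finally, Proposition 2.1 uses bounded likelihood ratios. With normal shocks an extreme observation can reverse the ranking of two parameters, so a different argument would be needed.

## A Proof of Proposition 5.1

Let $k=|J|\ge N$ and $u=u_J$. We first set up coordinates near $u$ and give the main argument, and then prove the two supporting lemmas.

### A1 The Main Argument

At $(e,\omega)=(0,u)$, Theorem 2(a) implies that every optimal strategy keeps the belief at $u$. Such a strategy must always choose the myopically optimal action, which is $u$. The set of optimal triples is closed, so as $(e,\omega)\to(0,u)$ the following holds for each fixed history, uniformly over optimal strategies:
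$$\text{the action and the posterior tend to }u,\text{ and all tilts tend to }1.\tag{A.1}$$
The symbols $o$ and $O$ refer to this limit. A statement holds *near the trap* if it holds for all optimal triples with $(e,\omega)$ close enough to $(0,u)$. Unless a history is indicated, $a$, $T_i$, and $V_i$ are evaluated at the empty history. Each optimal triple has two *successors*, given by the posterior and the continuation strategy after one outcome. These are again optimal triples.

For a vector $z$ let $z^\circ\in\mathbb R^J$ be its restriction to $J$ minus the mean of that restriction. For small $e$ the inverse function theorem gives an $a^e\in\Delta(J)$ with $q^e(a^e)^\circ=0$ and $a^e\to u$. For $z\in\Delta(J)$ and $a$ near $u$ let
$$\Psi^e(z,a)=\Big(z_if'(a_i)+\sum_{l\in J}z_l\,\partial_ie_l(a)\Big)_{i\in J}^\circ.$$
This is linear in $z$, and $\Psi^0(z,u)=f'(1/k)z^\circ$. For small $e$ there is therefore a $\nu^e\in\Delta(J)$ with $\Psi^e(\nu^e,a^e)=0$ and $\nu^e\to u$. In particular $a^0=\nu^0=u$.

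Let $\nu$ be $\omega$ conditioned on $J$, and define
$$x=\nu-\nu^e,\qquad\mu=\frac{\omega(\Theta\setminus J)}{\omega(J)},\qquad p=\sum_{i\in J}\nu_iq_i^e(a),\qquad v=\big(\nu_i(q_i^e(a)-p)\big)_{i\in J}.$$
Let $\xi=1/p$ after a success and $\xi=-1/(1-p)$ after a failure. Bayes' rule becomes
$$x\mapsto x+\xi v,\qquad\mu\mapsto\mu(1-\xi c).\tag{A.2}$$
Here, when $\mu>0$, $c$ is $p$ minus the probability of success conditional on $\tilde\theta\notin J$. By (A.1), $p\to f(1/k)$ and $c\to\varphi(1/k)$. Since $1/k\le\bar a$, near the trap we have $1\le|\xi|\le1/b$ and $\varphi(1/k)/2\le c\le\kappa$. Let
$$\chi=\frac{f'(1/k)^2}{|f''(1/k)|}.$$
By (3.1) and concavity, $0<\chi\le f'(1/k)/(k\gamma)\le\varphi(1/k)/\gamma\le\kappa/2$.

**Lemma A1.** $v=\chi(x+T^\circ/k)+o(|x|+|T^\circ|)+O(\mu)$.

Choose $\Lambda>0$ so large that the last term has norm at most $\chi\Lambda\mu/20$ near the trap, and let $Z=|x|+\Lambda\mu$. Then $(e,\omega)\to(0,u)$ if and only if $\|e\|+Z\to0$.

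**Lemma A2.** *Near the trap, $|v-\chi x|\le\chi Z/10$.*

*Proof of Proposition 5.1.* We work conditional on $\tilde\theta\in J$, so that $\xi$ has mean zero. Since $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1$, near the trap the expectation of next period's $\sqrt\mu$ is at most $(1-c_0)\sqrt\mu$, where $c_0=\varphi(1/k)^2/64$. We claim that near the trap
$$Y=\sqrt{|x|}+\sqrt{2\Lambda\mu}/c_0$$
does not increase in expectation.

Suppose that $\Lambda\mu\le|x|$. Then $|v-\chi x|\le\chi|x|/5$. If $x=0$, then $v=0$ and there is nothing to prove. Otherwise the line $\{x+tv\}$ passes at a distance $d\le|x|/5$ from the origin, while $|x+tv|\ge|x|/2\ge\sqrt3\,d$ for $|t|\le1/b$. The function $s\mapsto(d^2+s^2)^{1/4}$ is concave on any interval where $d^2+s^2\ge3d^2$ and $s\neq0$. So $t\mapsto\sqrt{|x+tv|}$ is concave for $|t|\le1/b$, and Jensen's inequality gives the claim.

Suppose instead that $|x|<\Lambda\mu$. Then $|x+\xi v|\le2\Lambda\mu$, so the first term of $Y$ rises by at most $\sqrt{2\Lambda\mu}$. The second term falls in expectation by at least this much.

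For small $r$ and $e$, the process $Y$, stopped when $Z$ first exceeds $r$, is thus a nonnegative supermartingale. Since $Y\ge\sqrt Z$, the conditional probability that $Z$ ever exceeds $r$ is at most $Y_0/\sqrt r$. Choose $r$ so that $Z\le r$ implies $|\omega-u|\le\varepsilon$ for small $e$. As $(e,\omega)\to(0,u)$, both $Y_0$ and $\mathbb P(\tilde\theta\notin J)$ tend to zero, and the result follows. □

### A2 The Supporting Results

*Proof of Lemma A1.* By Lemma 2.1, $a$ maximizes $\sum_l\omega_lT_lq_l^e$. Suppose that $l\notin J$ and $a_l>0$. A small transfer from $l$ to some $i\in J$ cannot be an improvement, so
$$\omega_lT_lf'(a_l)\ge\omega_iT_if'(a_i)-O(\|e\|).$$
The right side is bounded away from zero, and $a_lf'(a_l)\le\varphi(a_l)\le1$. Hence $a_l=O(\mu)$, and $|a-a^e|\le|(a-a^e)^\circ|+O(\mu)$.

For $i\in J$ let $z_i=\nu_iT_i/\sum_{l\in J}\nu_lT_l$. By (A.1),
$$z-\nu^e=x+T^\circ/k+o(|T^\circ|).$$
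The first order conditions for transfers within $J$ give $\Psi^e(z,a)=O(\mu)$. Subtract $\Psi^e(\nu^e,a^e)=0$, and note that the derivative of $\Psi^e$ between these two points tends to that of $\Psi^0$ at $(u,u)$. We obtain
$$f'(1/k)(z-\nu^e)+\tfrac1kf''(1/k)(a-a^e)^\circ=o\big(|z-\nu^e|+|a-a^e|\big)+O(\mu).$$
Therefore
$$(a-a^e)^\circ=\frac{kf'(1/k)}{|f''(1/k)|}(z-\nu^e)+o(|z-\nu^e|)+O(\mu).$$
Finally, $q^e(a)^\circ=f'(1/k)(a-a^e)^\circ+o(|a-a^e|)$ and $v=q^e(a)^\circ/k+o(|q^e(a)^\circ|)$. Combining these expansions gives the result. □

*Proof of Lemma A2.* Let $X=|V^\circ|/k$. Let $X'$ and $Z'$ be the largest values of $X$ and $Z$ over the two successors, so that $|T^\circ|/k\le2X'$. There is an $r_0>0$ such that, whenever $\|e\|\le r_0$ and $Z\le r_0$,
$$|v-\chi x|\le\chi(Z/20+3X'),\tag{A.3}$$
$$|v|\le\kappa(Z+2X'),\qquad Z'\le(1+\kappa/b)Z+|v|/b,\qquad X\le2|v|+\delta X'.\tag{A.4}$$
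Indeed, (A.3) follows from Lemma A1, and it implies the first inequality in (A.4). The second follows from (A.2). The third follows from (2.2), because $(q_i^e(a)-p)T_i/k=(1+o(1))v_i$.

Suppose in addition that $X'\le CZ'+\beta$, where $0\le C\le4H$ and $\beta\ge0$. Then (A.4) gives $(1-8H\kappa/b)X'\le(1+2\kappa/b)(CZ+\beta)$ and $X\le2\kappa Z+(\delta+4\kappa)X'$. Substituting the value of $\kappa$,
$$X'\le\Big(1+\frac1{50H}\Big)(CZ+\beta),\qquad X\le2\kappa Z+\Big(1-\frac1{2H}\Big)(CZ+\beta).\tag{A.5}$$
We now bound $X$ in three steps.

*Step 1: if $e=0$, then $X\le3HZ$ near the trap.* Use the screening of Section 3 for the prior $\omega$. Proposition 2.1(a) gives, for $i,j\in J$,
$$\omega_j|V_i-V_j|\le2H|\omega_i-\omega_j|+H(\rho_i+\rho_j).$$
Near $u$ the $N$ largest entries of $\omega$ belong to $J$, so Lemma 3.3 gives $\Pi=O(|x|)$. For any fixed $t$, (A.1) implies that near the trap nothing is deleted in the first $t$ periods, so $\rho_i\le\eta^t\Pi$. Hence $\rho_i=o(|x|)$, and
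$$|V_i-V_j|/k\le2H|x_i-x_j|+o(|x|).$$
Since $\sum_{i,j\in J}(z_i-z_j)^2=2k|z^\circ|^2$ for any $z$, we obtain $X\le(2H+o(1))|x|$. Reduce $r_0$ so that $X\le3HZ$ whenever $e=0$ and $Z\le r_0$.

*Step 2: $X\le4HZ$ near the trap.* By (A.1) there is an $r_1\in(0,r_0)$ such that $\|e\|\le r_1$ and $Z\le r_1$ imply $Z'\le r_0$. The set of optimal triples is closed, so Step 1 and compactness imply that, for all small $e$, we have $X\le4HZ$ whenever $r_1\le Z\le r_0$.

Fix such an $e$ with $\|e\|\le r_1$. Let $\beta$ be the supremum of $\max\{X-4HZ,0\}$ over optimal triples with this $e$ and with $Z\le r_0$. It is finite because $X$ is bounded. If $Z\le r_1$, then (A.5) applies with $C=4H$, and it gives $X\le4HZ+(1-\frac1{2H})\beta$. Hence $\beta=0$.

*Step 3: improving the constant.* Suppose that $X\le CZ$ near the trap, with $C\le4H$. By (A.1), in a smaller neighborhood this also holds for the successors. Then (A.5) allows us to replace $C$ by $2\kappa+(1-\frac1{2H})C$. The fixed point of this map is $4H\kappa<\frac1{100}$. After finitely many repetitions we have $X\le Z/100$ near the trap.

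One more application of (A.5) gives $X'\le Z/60$ near the trap, and (A.3) completes the proof. □
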